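# A reflection rule that trains wide parallel perceptrons from every initial state on non-degenerate random inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for a single perceptron holds wherever the weights start. An array of perceptrons that vote with equal weights, called a parallel perceptron or committee machine, is a universal approximator. Auer, Burgsteiner and Maass proposed to train it by broadcasting one of the signals "up", "down" and "neutral", but gave no convergence theorem. We show that these three signals suffice for a polynomial learning guarantee that does not depend on the initial weights. In the *reflection rule*, each perceptron that opposes the signal reflects its weight vector, with a small fixed probability, in the hyperplane orthogonal to the input. There is no additive noise, weight decay or re-initialization.

Let $\delta\le 1/10$, take $n\ge\delta^{-10}$ perceptrons, and set the parameters according to $\delta$. Suppose that the examples are i.i.d., and that the unit inputs in $\mathbb R^d$ fall within distance $r$ of any given hyperplane through the origin with probability at most $\delta^5$. Then, from every initial state, the expected $\varepsilon$-insensitive loss averaged over $T\ge(1+d\ln(3/r))\delta^{-10}$ examples exceeds that of any function of norm $B$ in an arc-cosine kernel space by at most $10(B+1)\delta$. For bounded inputs with a bias component and no mass on hyperplanes, every continuous target can therefore be learned from every initial state. A second theorem allows arbitrary distributions and changing tasks, provided that the initial weights are slightly perturbed at random. The proofs rest on an entropy inequality that exploits the small number of broadcast signals.

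*Keywords:* Parallel perceptrons; Committee machines; Convergence theorem; Arbitrary initialization; Reduced communication

## 1. Introduction

The perceptron convergence theorem (Novikoff, 1962) needs no assumption about the initial weights. For a circuit that is never reset this is essential, since its initial state is whatever earlier learning has left behind. Networks with hidden units do not generally share this property. Under prolonged training by backprop they can even lose the ability to learn (Dohare et al., 2024).

Auer, Burgsteiner, and Maass (2008) studied the simplest such networks, the committee machines of Nilsson (1965), under the name of parallel perceptrons. They proved that these circuits are universal approximators, and they introduced the $p$-delta rule, in which all perceptrons receive the same three-valued error signal. The rule was supported by experiments and by an interpretation as gradient descent. Their analysis left open whether so little communication can guarantee that the circuit learns the functions it is able to approximate.

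We obtain such a guarantee by keeping their circuit and their signal and changing the local update. With enough perceptrons, and i.i.d. inputs that are not concentrated near a hyperplane, the new rule competes from *every* initial state with every function of bounded norm in a universal kernel space (Theorem 3.2). The guarantee concerns the expected loss averaged over time, and the targets may be arbitrarily noisy. The number of perceptrons is polynomial in the norm and the inverse accuracy, and is independent of the input dimension. Since the initial state is arbitrary, the guarantee applies afresh after any training history.

The proof has two parts. First, a correction increases the entropy of the pool of perceptrons unless the pool is nearly symmetric under the current reflection. A three-valued signal can remove very little entropy, so large asymmetries are rare at the moments of correction. Second, symmetry under just two reflections already determines how a correction at one input changes the vote at another. The change is the same as in a freshly randomized pool. We therefore never have to show that the weights become uniformly distributed, or that they stay near their initial values.

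The closest earlier result for arbitrary initial weights that we know is due to Frei, Cao, and Gu (2021), who build on Brutzkus, Globerson, Malach, and Shalev-Shwartz (2018). It covers gradient descent on leaky ReLU networks of any width, under margin or anti-concentration conditions, but it compares the network only with the best *halfspace*. Comparisons with a universal class are available for wide networks with a fresh random start (Jacot, Gabriel, & Hongler, 2018; Ji & Telgarsky, 2020). Eamaz (2026) proves exact fitting from such a start for rounded hidden units.

Mean-field Langevin training forgets its start by adding Gaussian noise and weight decay. It addresses richer function classes than ours, but the general time bounds are exponential in the inverse noise level (Chizat, 2022; Nitanda, Wu, & Suzuki, 2022). Tsipory, Gaash, Harel, Srebro, and Soudry (2026) use the second law of thermodynamics to carry properties of a random initialization along a Langevin trajectory. We know of no earlier rule that changes hidden weights only to correct errors and has a polynomial guarantee, against a universal class, from every initial state.

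Several ingredients are borrowed. Reflection in a violated constraint is the method of Motzkin and Schoenberg (1954) for solvable linear inequalities. Updates with a small probability appear in Amit and Fusi (1994) and Senn and Fusi (2005). Lemma 2.1 follows the pattern of fluctuation relations with feedback (Sagawa & Ueda, 2010), and it counts transcripts as in adaptive data analysis (Dwork et al., 2015). The sawtooth identity in Lemma 2.2 is familiar from Hecke (1922). Comparing an iterate with a recent predecessor is a device used by Shamir and Zhang (2013).

Section 2 presents the rule and the two lemmas. Section 3 proves the learning theorems. Section 4 treats limited precision and time series, and Section 5 gives explicit bounds for committees with margins and for finite training sets.

## 2. The reflection rule

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and let $U$ be the uniform distribution on it. Perceptrons ignore positive scale factors, so we take inputs and weights in $\mathbb S$. Put $f_z(\alpha)=1$ if $\alpha\cdot z\ge0$, and $f_z(\alpha)=-1$ otherwise. A *pool* of weight vectors $\alpha_1,\dots,\alpha_n$ has the vote and the output

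$$v(z)=\frac1n\sum_{i=1}^n f_z(\alpha_i),\qquad \hat o=\max\{-1,\min\{1,v(z)/\lambda\}\}.$$

This is the parallel perceptron of Auer et al. (2008) with resolution $\rho=\lambda n$.

Targets $o$ lie in $[-1,1]$. For a tolerance $\varepsilon\ge0$, the loss of a prediction $x$ is

$$\mathrm{Err}(x,o)=(|x-o|-\varepsilon)_+ .$$

The rule has one further parameter, a probability $q$, and is shown in Fig. 1.

> **Reflection rule.** On the example $(z,o)$:
>
> (a) Broadcast $s=+1$ if $\hat o<o-\varepsilon$, $s=-1$ if $\hat o>o+\varepsilon$, and $s=0$ otherwise.
>
> (b) Every perceptron $i$ tosses a fresh independent coin with success probability $q$. If it succeeds and $s\,\alpha_i\cdot z<0$, then
> $$\alpha_i\leftarrow R_z\alpha_i:=\alpha_i-2(\alpha_i\cdot z)z .$$

*Fig. 1. The reflection rule.*

Thus a perceptron whose coin succeeds applies the *fold* $F_{z,s}$, which equals $R_z$ on $\{s\,\alpha\cdot z<0\}$ and is the identity elsewhere. The reflection $R_z$ preserves $\mathbb S$ and $U$. The fold does not increase distances, because for $s\neq0$ it replaces the coordinate $s\,\alpha\cdot z$ by its absolute value and keeps the orthogonal coordinates.

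We call a measurable function $\varphi$ on $\mathbb S$ *$z$-odd* if $\varphi\circ R_z=-\varphi$ almost everywhere. The average of such a function over a pool measures the asymmetry of the pool under $R_z$.

A random pool has *divergence at most $D$* if its law has Kullback–Leibler divergence at most $nD$ from $U^n$. For example, let the weights be independent and uniform on arbitrary caps of Euclidean radius $r\le1$. The sphere can be covered by at most $(3/r)^d$ such caps, so this pool has divergence at most

$$D=d\ln(3/r). \tag{1}$$

### 2.1. Making the pool symmetric

The first lemma holds however the signals are chosen. For a pool $\beta_1(t),\dots,\beta_n(t)$ at the beginning of step $t$, we write $\langle\varphi\rangle_t=\frac1n\sum_i\varphi(\beta_i(t))$.

**Lemma 2.1.** *Let $0<q\le1/3$ and $0\le a\le1/2$. Fix inputs $z_1,\dots,z_T$ and $z_t$-odd functions $\varphi_{t,s}:\mathbb S\to[-1,1]$ for $s=\pm1$. Put $\varphi_{t,0}=0$. Let a pool with initial divergence at most $D<\infty$ be updated by part (b) of the rule, where each signal $s_t$ is chosen in any way before the coins of step $t$ are tossed. Then*

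$$\frac1T\sum_{t=1}^T\mathbb E\Big[a\,|\langle\varphi_{t,s_t}\rangle_t|-s_t\langle f_{z_t}\rangle_t\Big]\le a^2+3q+\frac{\ln5}{nq}+\frac D{qT}.$$

**Proof.** We weight the trajectories so that the uniform distribution is preserved, and then estimate the logarithm of the weight from both sides. Each $\beta_i(t)$ is one of finitely many fixed orthogonal images of $\beta_i(1)$. Its law is therefore absolutely continuous, and $U$-null sets can be ignored.

A *plan* specifies for every step either the signal $0$ or a pair $(s,\tau)\in\{\pm1\}^2$. There are $5^T$ plans. A plan, the initial pool and the coins determine a trajectory.

At a step $t$ with the pair $(s,\tau)$, put $h=a\tau\varphi_{t,s}$. Call a position $\beta$ *wrong* if $s\,\beta\cdot z_t<0$, and *right* otherwise. A perceptron that begins the step at $\beta$ receives the factor

$$\begin{cases}1/(1-q)&\text{if it is wrong and is not reflected,}\\ 1+h(\beta)&\text{if it is wrong and is reflected,}\\ 1-q+q\,h(\beta)&\text{if it is right.}\end{cases}$$

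At a step with signal $0$ all factors are $1$. Let $W_\omega$ be the product of all $nT$ factors under the plan $\omega$.

Suppose that a perceptron has law $U$ before a step, and weight its law after the step by its factor. At a wrong position the resulting density is $(1-q)/(1-q)=1$. At a right position $\beta$ it is

$$1-q+q\,h(\beta)+q\big(1+h(R_{z_t}\beta)\big)=1,$$

since $h$ is $z_t$-odd. So the weighted law is again $U$. Under a fixed plan and the initial law $U^n$ the perceptrons are independent. Induction on $t$ gives $\mathbb E\,W_\omega=1$ for that initial law.

The quantity $X=\ln\sum_\omega W_\omega$ is a bounded function of the initial pool and the coins. We apply the entropy inequality

$$\mathbb E_\mu X\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X,$$

where $\mu$ is their actual joint law and $\nu$ is their joint law under a uniform start. This yields

$$\mathbb E X\le nD+T\ln5. \tag{2}$$

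Now let $\omega^*$ be the random plan formed by the actual signals $s_t$ and the signs $\tau_t$ of $\langle\varphi_{t,s_t}\rangle_t$, with ties broken as $+1$. Both are determined before the coins of step $t$. Recall that $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. For a wrong perceptron, the conditional expectation of the logarithm of its factor is

$$(1-q)\ln\frac1{1-q}+q\ln(1+h)\ge q\,(1+h-a^2-q).$$

For a right perceptron it is

$$\ln\big(1-q(1-h)\big)\ge q\big(-1+h-\tfrac94q\big).$$

In both cases it is at least $q(-s_tf_{z_t}(\beta)+h(\beta)-a^2-3q)$. Summing over perceptrons and steps gives

$$\mathbb E\ln W_{\omega^*}\ge nq\sum_{t=1}^T\Big(\mathbb E\big[a|\langle\varphi_{t,s_t}\rangle_t|-s_t\langle f_{z_t}\rangle_t\big]-a^2-3q\Big),$$

where the steps with $s_t=0$ satisfy the bound trivially. Since $\ln W_{\omega^*}\le X$, the claim follows from (2). ■

### 2.2. Transferring a correction to other inputs

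For inputs $z,z'$ at angle $\theta\in[0,\pi]$, let

$$K(z,z')=\int f_zf_{z'}\,dU=1-\frac{2\theta}\pi=\frac2\pi\arcsin(z\cdot z').$$

Up to an affine change, this is the arc-cosine kernel of order zero (Cho & Saul, 2009). The effect of a fold at $z$ on the response to $z'$ differs from $K(z,z')$ only by odd terms.

**Lemma 2.2.** *For $z,z'\in\mathbb S$ and $s=\pm1$ there are a $z$-odd function $\psi_{z,z',s}$ bounded by $2$ and a $z'$-odd function $\chi_{z,z'}$ bounded by $1$, the latter independent of $s$, such that*

$$s\big(f_{z'}(F_{z,s}\beta)-f_{z'}(\beta)\big)=K(z,z')+\psi_{z,z',s}(\beta)+\chi_{z,z'}(\beta)$$

*whenever $\beta\cdot z\neq0$ and $\beta\cdot z'\ne0$.*

**Proof.** Write $F=F_{z,s}$. If $f_z(\beta)=s$, then $F\beta=\beta$. Otherwise $f_z(\beta)=-s$. In both cases

$$s\big(f_{z'}(F\beta)-f_{z'}(\beta)\big)=f_z(\beta)f_{z'}(\beta)-f_z(\beta)f_{z'}(F\beta).$$

The last product is $z$-odd, because $f_z$ is $z$-odd and $F\circ R_z=F$. If $z'=\pm z$, the first product equals $K(z,z')$, and we can take $\chi=0$.

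Otherwise let $x$ be the polar angle of the projection of $\beta$ on the plane spanned by $z$ and $z'$. Choose its origin and orientation so that $f_z(\beta)=\operatorname{sign}\sin x$ and $f_{z'}(\beta)=\operatorname{sign}\sin(x-\theta)$. Then $R_z$ negates $x$, and $R_{z'}$ negates $x-\theta$.

Let $\operatorname{saw}$ be the odd $\pi$-periodic function that equals $1-2x/\pi$ on $(0,\pi)$. Then

$$f_z(\beta)f_{z'}(\beta)=1-\frac{2\theta}{\pi}-\operatorname{saw}(x)+\operatorname{saw}(x-\theta).$$

Indeed, both sides are $\pi$-periodic, equal $-1$ on $(0,\theta)$, and equal $1$ on $(\theta,\pi)$. Take $\psi=-\operatorname{saw}(x)-f_z\cdot(f_{z'}\circ F)$ and $\chi=\operatorname{saw}(x-\theta)$. ■

## 3. Wide parallel perceptrons are universal learners

We say that $u:\mathbb S\to\mathbb R$ has *norm at most $B$* if

$$u(z)=\int c(\alpha)f_z(\alpha)\,dU(\alpha)\quad\text{for some $c$ with }\|c\|_{L^2(U)}\le B.$$

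This is the norm of the reproducing kernel Hilbert space of $K$. It implies $|u|\le B$. All odd polynomials have finite norm (Appendix A).

From now on the parameters are

$$0<\delta\le\tfrac1{10},\qquad n\ge\delta^{-10},\qquad q=\delta^5,\qquad\lambda=\delta^4. \tag{3}$$

We first record some properties of the signal. For $v\in[-1,1]$ define

$$\ell(v,o)=\mathbf 1_{\{o-\varepsilon>-1\}}\big(\lambda(o-\varepsilon)-v\big)_++\mathbf 1_{\{o+\varepsilon<1\}}\big(v-\lambda(o+\varepsilon)\big)_+ .$$

This function is convex and $1$-Lipschitz in $v$, with values in $[0,2]$. The signal $s$ produced by the vote $v$ is $+1$ exactly when the first term is positive, and $-1$ exactly when the second is. Hence $-s$ is a subgradient at $v$, and

$$s(v-v')\le\ell(v',o)-\ell(v,o)\ \ \text{ for all }v'\in[-1,1],\qquad sv\le\lambda. \tag{4}$$

If $s\ne0$, then $s\hat o\ge sv/\lambda$ and $\mathrm{Err}(\hat o,o)=s(o-\hat o)-\varepsilon>0$. If $s=0$, then $\mathrm{Err}(\hat o,o)=0$. It follows that for every real $x$

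$$\mathrm{Err}(\hat o,o)-\mathrm{Err}(x,o)\le s(x-v/\lambda), \tag{5}$$

$$\tfrac\varepsilon2|s|\le s(x-v/\lambda)\qquad\text{if }|x-o|\le\varepsilon/2. \tag{6}$$

Our aim is therefore to bound the average of the common right-hand side.

A deterministic initial pool has infinite divergence, so Lemma 2.1 does not apply to it. We apply the lemma to a *shadow pool* $\beta_1,\dots,\beta_n$ instead, which exists only in the analysis. The shadow pool follows part (b) of the rule with the inputs, signals and coins of the trained pool. Below, $v_t$ is the vote of the trained pool at the beginning of step $t$, and $\langle\cdot\rangle_t$ is the average over the shadow pool.

**Proposition 3.1.** *Assume (3). Let $(z_t,o_t)$, $1\le t\le T$, be random examples. Let the initial shadow pool be independent of them and have divergence at most $D$. Divide $\{1,\dots,T\}$ into $N$ fixed intervals, called tasks. Let $u_t$ be a fixed function of norm at most $B$ that depends only on the task containing $t$.*

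*Suppose there are numbers $\kappa\ge0$ and $L_1,\dots,L_T\in[0,2]$ such that, for all $b\le t$ in the same task,*

$$\text{(A)}\quad\mathbb E\,\big|v_b(z_t)-\langle f_{z_t}\rangle_b\big|\le\kappa,\qquad\quad\text{(B)}\quad\big|\mathbb E\,\ell(v_b(z_t),o_t)-L_b\big|\le\kappa.$$

*If $T\ge(N+D)\delta^{-10}$, then*

$$\Gamma:=\frac1T\sum_{t=1}^T\mathbb E\Big[s_t\Big(u_t(z_t)-\frac{v_t(z_t)}\lambda\Big)\Big]\le(B+1)\big(6\delta+2\kappa\delta^{-4}\big).$$

**Proof.** The main work is to show that, over short windows, the signals are nearly uncorrelated with every function of bounded norm. If they were not, the loss would keep decreasing, which is impossible because it is bounded.

*Step 1: Consequences of the entropy inequality.* By (3) and the bound on $T$,

$$3q+\frac{\ln5}{nq}+\frac D{qT}\le6\delta^5 .$$

We apply Lemma 2.1 conditionally on all $T$ examples and then take expectations. The odd functions may therefore depend on all the inputs, including later ones. For $a=0$, using (A), we get

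$$-\frac1T\sum_t\mathbb E[s_tv_t(z_t)]\le6\delta^5+\kappa. \tag{7}$$

By (4) and (A), $\mathbb E[s_t\langle f_{z_t}\rangle_t]\le\lambda+\kappa$. The choice $a=\delta^2$ therefore gives

$$\frac1T\sum_t\mathbb E|\langle\varphi_{t,s_t}\rangle_t|\le\frac{2\delta^4+6\delta^5+\kappa}{\delta^2}\le\eta:=2.6\,\delta^2+\kappa\delta^{-2}. \tag{8}$$

*Step 2: The change of the vote within a window.* Let $w=\lceil\delta^{-2}\rceil$, so that $\delta^{-2}\le w\le1.01\,\delta^{-2}$. Let $G$ be the set of those $b$ for which the window $\{b,\dots,b+w-1\}$ lies within one task. For $b\in G$ put

$$Y_b=\frac1w\sum_{t=b}^{b+w-1}s_tf_{z_t}\in L^2(U).$$

Then

$$\|Y_b\|^2\le\frac1w+\frac2{w^2}\sum_{t=b}^{b+w-1}\ \sum_{j=b}^{t-1}s_js_tK(z_j,z_t). \tag{9}$$

For $j<t$ write $\chi_{j,t}=\chi_{z_j,z_t}$ and $\psi_{j,t}=\psi_{z_j,z_t,s_j}$, with $\psi_{j,t}=0$ if $s_j=0$. Almost surely no shadow weight is ever orthogonal to one of the $T$ inputs. Lemma 2.2 thus gives

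$$\langle f_{z_t}\rangle_{j+1}-\langle f_{z_t}\rangle_j=q\,s_j\big(K(z_j,z_t)+\langle\psi_{j,t}\rangle_j+\langle\chi_{j,t}\rangle_j\big)+m_{j,t}.$$

Here $m_{j,t}$ is the fluctuation due to the coins of step $j$. Given all examples, the initial pools and all earlier coins, it has mean zero and variance at most $4q/n$. Summing over $j$ and multiplying by $s_t/q$, we obtain

$$\sum_{j=b}^{t-1}s_js_tK(z_j,z_t)\le\frac{s_t\big(\langle f_{z_t}\rangle_t-\langle f_{z_t}\rangle_b\big)}q+\frac1q\Big|\sum_{j=b}^{t-1}m_{j,t}\Big|+\sum_{j=b}^{t-1}e_{j,t}, \tag{10}$$

where

$$e_{j,t}=|\langle\psi_{j,t}\rangle_j|+|s_t|\,|\langle\chi_{j,t}\rangle_t|+|\langle\chi_{j,t}\rangle_t-\langle\chi_{j,t}\rangle_j| .$$

*Step 3: Summation over all windows.* We take expectations in (10) and sum over the at most $Tw$ pairs $(b,t)$ with $b\in G$ and $b\le t<b+w$. The three terms on the right are treated in turn.

By (4), (A) and (B), the numerator of the first term has expectation at most $L_b-L_t+4\kappa$. For a fixed task and a fixed lag $k=t-b$, the sum of $L_b-L_{b+k}$ over $b$ telescopes and is at most $2k$. The first term therefore contributes at most $(Nw^2+4\kappa Tw)/q$.

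For fixed $t$ the $m_{j,t}$ are martingale differences in $j$. Their sum has expected absolute value at most $2\sqrt{qw/n}$. The second term contributes at most $2Tw\sqrt{w/(nq)}$.

For the third term fix a lag $k=t-j$ with $1\le k<w$. Apply (8) once with $\varphi_{j,s}=\frac12\psi_{z_j,z_{j+k},s}$, and once with $\varphi_{t,s}=\chi_{z_{t-k},z_t}$, for $s=\pm1$. Use the zero function where an index is out of range. The last summand of $e_{j,t}$ has expectation at most $2qw$, since a given perceptron moves between times $j$ and $t$ with probability at most $qw$. Hence

$$\sum_{j=1}^{T-k}\mathbb E\,e_{j,j+k}\le T(3\eta+2qw).$$

A pair with lag $k$ lies in at most $w-k$ windows. So the third term contributes at most $\frac12w^2T(3\eta+2qw)$.

Substituting these three bounds in (9) gives

$$\frac1T\sum_{b\in G}\mathbb E\|Y_b\|^2\le\frac1w+\frac{2N}{qT}+\frac{8\kappa}{qw}+\frac4{\sqrt{nqw}}+3\eta+2qw .$$

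By (3), the right-hand side is at most

$$\delta^2+2\delta^5+8\kappa\delta^{-3}+4\delta^{7/2}+7.8\,\delta^2+3\kappa\delta^{-2}+2.02\,\delta^3\le10\delta^2+9\kappa\delta^{-3}.$$

We now use Cauchy–Schwarz, $|G|\le T$, and $2\sqrt{\kappa\delta^{-3}}\le\delta+\kappa\delta^{-4}$ to conclude that

$$\frac1T\sum_{b\in G}\mathbb E\|Y_b\|\le4.7\,\delta+1.5\,\kappa\delta^{-4}. \tag{11}$$

*Step 4: Conclusion.* The average of $s_tu_t(z_t)$ over the window starting at $b\in G$ is the inner product of $Y_b$ with a function of $L^2(U)$-norm at most $B$. It is therefore at most $B\|Y_b\|$. Every step lies in at most $w$ of these windows, and all but at most $2Nw$ steps lie in exactly $w$. With $|u_t|\le B$ and (11),

$$\frac1T\sum_t\mathbb E[s_tu_t(z_t)]\le B\Big(4.7\,\delta+1.5\,\kappa\delta^{-4}+\frac{2Nw}T\Big)\le B\big(5\delta+2\kappa\delta^{-4}\big).$$

Adding (7), divided by $\lambda=\delta^4$, completes the proof. ■

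The main theorem follows because folds never separate a perceptron from its shadow.

**Theorem 3.2** (*Learning from every initial state*). *Assume (3). Let the examples be drawn independently from a distribution $P$ on $\mathbb S\times[-1,1]$, and let $0<r\le1$ satisfy*

$$P(|\alpha\cdot z|\le r)\le\delta^5\quad\text{for all }\alpha\in\mathbb S. \tag{12}$$

*Let $T\ge(1+d\ln(3/r))\,\delta^{-10}$. Then for every initial pool in $\mathbb S^n$ and every $u$ of norm at most $B$, the reflection rule satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Err}(\hat o_t,o_t)\le\mathbb E_P\,\mathrm{Err}(u(z),o)+10(B+1)\delta .$$

*If moreover $\varepsilon>0$ and $|u(z)-o|\le\varepsilon/2$ almost surely, then the expected fraction of steps with $|\hat o_t-o_t|>\varepsilon$ is at most $20(B+1)\delta/\varepsilon$.*

**Proof.** Draw the $\beta_i(1)$ independently and uniformly from the caps of radius $r$ around the $\alpha_i(1)$. By (1), this shadow pool has divergence at most $d\ln(3/r)$.

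At each step, $\alpha_i$ and $\beta_i$ either both stay in place or both undergo the same fold. Hence $\|\alpha_i(b)-\beta_i(b)\|\le r$ at all times $b$. Their responses to $z_t$ can differ only if $|\alpha_i(b)\cdot z_t|\le r$.

For $b\le t$, the example $(z_t,o_t)$ is independent of the pool at time $b$. So (12) gives (A) with $\kappa=2\delta^5$. For the same reason, (B) holds without error for $L_b=\mathbb E\int\ell(v_b(z),o)\,dP(z,o)$. Proposition 3.1 with $N=1$ yields

$$\Gamma\le10(B+1)\delta. \tag{13}$$

The two claims follow from (5) and (6) with $x=u(z_t)$. ■

This turns the approximation theorem of Auer et al. (2008) into a learning theorem. Bounded inputs with a constant bias component, once normalized, lie in a compact subset of $\mathbb S$ without antipodal pairs.

**Corollary 3.3** (*Universal Learning Theorem for Parallel Perceptrons*). *Let $Z\subset\mathbb S$ be compact with $Z\cap(-Z)=\emptyset$. Let the examples be i.i.d. from a distribution $P$ on $Z\times[-1,1]$ with $P(\alpha\cdot z=0)=0$ for all $\alpha\in\mathbb S$. For every $\varepsilon\geq 0$ and $\zeta>0$ there are $\delta$ and $T_0$ such that the following holds under (3), for every initial pool and all $T\ge T_0$.*

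(a) *The expected average loss over $T$ steps is at most $\inf_h\mathbb E_P\,\mathrm{Err}(h(z),o)+\zeta$, where $h$ ranges over all measurable functions from $Z$ into $[-1,1]$.*

(b) *If $\varepsilon>0$ and $o=h(z)$ for a continuous $h$, the expected fraction of steps with $|\hat o_t-h(z_t)|>\varepsilon$ is at most $\zeta$.*

**Proof.** Continuous functions are dense in $L^1$ of the input distribution, and $\mathrm{Err}$ is $1$-Lipschitz in its first argument. By Lemma A.1 there is thus a function of finite norm whose loss is within $\zeta/2$ of the infimum. In case (b) there is also one within $\varepsilon/2$ of $h$ everywhere on $Z$. Choose $\delta$ so small that the corresponding error terms of Theorem 3.2 are at most $\zeta/2$.

It remains to find an $r$ that satisfies (12). If there were none, compactness would give $r_k\to0$ and $\alpha_k\to\alpha$ with $P(|\alpha_k\cdot z|\le r_k)>\delta^5$. Then $P(|\alpha\cdot z|\le r_k+\|\alpha_k-\alpha\|)>\delta^5$ for all $k$. Hence $P(\alpha\cdot z=0)\ge\delta^5$, a contradiction. ■

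**Remark 3.4.** (a) Some condition like (12) is needed for a statement about every initial pool, because a weight vector orthogonal to all inputs never moves. The condition is mild, since only $\ln(1/r)$ enters the bound on $T$. For instance, add to arbitrary unit inputs independent noise, uniform in a ball of radius $\sigma<1$, and normalize again. Each one-dimensional marginal of the noise has density at most $\sqrt d/\sigma$. Thus $P(|\alpha\cdot z|\le r)\le4r\sqrt d/\sigma$, and (12) holds with $r=\sigma\delta^5/(4\sqrt d)$.

(b) Theorem 3.2 is false for the $p$-delta rule. Under that rule equal weight vectors remain equal, so such a pool outputs only $\pm1$. For the constant target $0$ and $\varepsilon<1$ it errs at every step, whatever its size. Random gating removes this particular obstacle for any rule. The theorem shows that with reflections no other obstacle remains.

Condition (12) can be dropped if the initial pool has finite divergence. By (1) it suffices to perturb an arbitrary pool once, within a radius $2^{-k}$, which gives $D=O(d(k+1))$. No further perturbation is needed when the task changes.

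**Theorem 3.5** (*Arbitrary distributions and changing tasks*). *Assume (3). Divide $\{1,\dots,T\}$ into $N$ fixed intervals, each with an arbitrary distribution on $\mathbb S\times[-1,1]$ and a function of norm at most $B$. Write $P_t$ and $u_t$ for those in force at step $t$. Let the examples be independent with laws $P_t$. Let the initial pool be independent of them, with divergence at most $D$. If $T\ge(N+D)\delta^{-10}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\big[\mathrm{Err}(\hat o_t,o_t)-\mathrm{Err}(u_t(z_t),o_t)\big]\le6(B+1)\delta .$$

*If $\varepsilon>0$ and $|u_t(z_t)-o_t|\le\varepsilon/2$ almost surely for all $t$, the expected fraction of steps with $s_t\neq0$ is at most $12(B+1)\delta/\varepsilon$.*

**Proof.** Let the pool be its own shadow, and put $L_b=\mathbb E\int\ell(v_b(z),o)\,dP_b(z,o)$. Then (A) and (B) hold with $\kappa=0$. Apply Proposition 3.1, (5) and (6). ■

The number of perceptrons in this theorem depends neither on $T$ nor on the number of tasks.

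## 4. Possible applications to neural circuits and hardware

A perceptron that follows the reflection rule needs only its input, its own weighted sum, the common signal and a private coin. Its update is anti-Hebbian and preserves the length of the weight vector, so no separate normalization is required. Two further properties matter for a physical implementation.

First, the reflections need not be exact. Suppose that after each step every weight vector is displaced on $\mathbb S$ by at most $r/(2T)$, in a way determined by the past, as happens with rounding. Then Theorem 3.2 holds with $\ln(6/r)$ in place of $\ln(3/r)$. To see this, start the shadows in caps of radius $r/2$ and update them exactly. They stay within distance $r$ of the trained weights, so (A) and (B) hold as before. Beyond these conditions, Proposition 3.1 uses only that $s_t$ is computed from $v_t$ before the coins of step $t$ are tossed. Since the theorem can be applied to one block of $T$ steps after another, the required precision does not grow with the lifetime of the circuit.

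Second, consecutive examples may be dependent. Suppose that each example has law $P$, and that example $t$ is independent of the collection of examples up to $t-g$. This covers a delay line of length $g$ that is fed by an i.i.d. stream, with a target that depends on the contents of the line. Then Theorem 3.2 holds with its constants $10$ and $20$ replaced by $6+4g$ and $12+8g$.

For the proof put $b'=\max\{1,b-g+1\}$. The pool at time $b'$ is independent of each example $t\ge b$. A given perceptron moves between times $b'$ and $b$ with probability at most $(g-1)q$. Hence (A) and (B) hold with

$$L_b=\mathbb E\int\ell(v_{b'}(z),o)\,dP(z,o),\qquad\kappa=2\delta^5+2(g-1)q=2g\delta^5,$$

and Proposition 3.1 gives $\Gamma\le(6+4g)(B+1)\delta$.

## 5. Further analysis of the reflection rule

### 5.1. Committees with a fixed margin are learned with polynomial resources

The generalization bounds of Anthony (2007) concern committees whose members all have a margin. For a fixed margin, such targets are learned by a pool whose size is polynomial in that of the committee. The passage from margins to kernel norms is standard (Goel & Klivans, 2019; Shalev-Shwartz, Shamir, & Sridharan, 2011).

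**Corollary 5.1.** *In the setting of Theorem 3.2, let $\varepsilon=1/2$. Suppose that almost surely $o$ is the majority vote of an odd number $k$ of fixed perceptrons $\alpha^*_l\in\mathbb S$, and $|\alpha^*_l\cdot z|\ge\gamma>0$ for all $l$. Then, from every initial pool, the expected fraction of steps with $o_tv_t(z_t)\le0$ is at most $(2k)^{C/\gamma}\delta$, where $C$ is an absolute constant.*

**Proof.** For $\gamma>0$ and $0<\zeta<1/2$ there is an odd polynomial $Q$ of degree $J=O(\gamma^{-1}\ln(1/\zeta))$ such that $|Q|\le1$ on $[-1,1]$ and $|Q(x)-\operatorname{sign}x|\le\zeta$ for $\gamma\le|x|\le1$ (Gilyén, Su, Low, & Wiebe, 2019, Lemma 25 of the full version). Take $\zeta=1/(4k)$ and $u(z)=2\sum_lQ(\alpha_l^*\cdot z)$. Then $o\,u(z)\ge1$ almost surely.

The Chebyshev coefficients of $Q$ have absolute value at most $2$. By the Chebyshev recurrence, the absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Those of $Q$ therefore sum to at most $3^{J+1}$. By Lemma A.1, $u$ has norm at most $B=4kJ\,3^{J+1}=(2k)^{O(1/\gamma)}$.

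If $o_tv_t(z_t)\le0$, then $s_t\ne0$. Whenever $s_t\ne0$, we have $s_t=o_t$ and $s_tv_t(z_t)/\lambda<1/2$, so that $s_t(u(z_t)-v_t(z_t)/\lambda)\ge1/2$. The expected fraction is thus at most $2\Gamma$, and (13) applies. ■

### 5.2. Exact fitting of a finite training set

On a finite training set the rule comes to rest, as the classical perceptron rule does.

**Corollary 5.2.** *Consider $m$ examples with arbitrary targets in $[-1,1]$, whose inputs satisfy $|z^{l}\cdot z^{l'}|\le1-\Delta$ for $l\ne l'$, where $0<\Delta\le 1$. Present them independently and uniformly at random. Let $0<\varepsilon\le1$, let $J$ be the least odd integer with $J\ge\ln(2m)/\Delta$, and assume (3) with*

$$\delta=\frac{\varepsilon}{24m(4mJ+1)}.$$

(a) *If the initial pool has divergence at most $D$, then with probability at least $1/2$ all examples are fitted within $\varepsilon$ after $\lceil(1+D)\delta^{-10}\rceil$ steps. The weights do not change thereafter.*

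(b) *From $U^n$-almost every initial pool, such a fit is reached after finitely many steps with probability $1$.*

**Proof.** The matrix $\big((z^l\cdot z^{l'})^J\big)$ has unit diagonal, and its other entries have absolute value at most $1/(2m)$. Hence the targets are interpolated by a function $u(z)=\sum_lx_l(z^l\cdot z)^J$ with $|x_l|\le2$. By Lemma A.1 its norm is at most $B=4mJ$.

Let $A_t$ be the event that the pool at time $t$ does not fit all examples. A pool that fits them receives only the signal $0$, so the events $A_t$ decrease. Moreover, $\Pr(s_t\ne0)\ge\Pr(A_t)/m$. For $T=\lceil(1+D)\delta^{-10}\rceil$, Theorem 3.5 gives $\Pr(A_T)\le12m(B+1)\delta/\varepsilon=1/2$. This proves (a).

For (b), start from $U^n$ and let $A=\bigcap_tA_t$. The pool at time $t$ is one of finitely many measure-preserving images of the initial pool, so its law has a bounded density. If $\Pr(A_t)>0$, the same holds conditionally on $A_t$, and the conditional divergence is finite. Applying (a) from time $t$ gives $\Pr(A)\le\Pr(A_t)/2$. Letting $t\to\infty$ shows that $\Pr(A)=0$, and (b) follows by Fubini's theorem. ■

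## 6. Discussion

We have shown that a wide layer of threshold gates with equal votes can be trained by a three-valued broadcast, with a guarantee that holds from every initial state when the inputs are random and non-degenerate. The corrections themselves restore the symmetry that further learning needs. Reduced communication, which Auer et al. (2008) sought for reasons of implementation, also has a mathematical role. The whole feedback loop enters Lemma 2.1 through the single term $\ln5/(nq)$, which does not grow with time.

The results have clear limits. The exponent $10$ is far too large for the bounds to guide practice, and we report no experiments. Except in Corollary 5.2, the guarantees concern expected time averages. The comparison class is a kernel ball, so the required norm can be exponential in $d$ for some targets, and we do not claim that the rule outperforms kernel methods. It remains open how far the exponent can be lowered, and whether a similar entropy inequality can support learning in several layers.

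## Appendix A. Functions of finite norm

**Lemma A.1.** *For $\alpha\in\mathbb S$ and odd $j\geq1$, the function $z\mapsto(\alpha\cdot z)^j$ has norm at most $2j$. If $Z\subset\mathbb S$ is compact and $Z\cap(-Z)=\emptyset$, the functions of finite norm are uniformly dense among the continuous functions on $Z$.*

**Proof.** The arcsine series gives $K(z,z')=\sum_{j\text{ odd}}k_j(z\cdot z')^j$, where

$$k_j=\frac2{\pi j}\,2^{-(j-1)}\binom{j-1}{(j-1)/2}\ge\frac2{\pi j^2}.$$

Every term of the series is a positive semidefinite kernel. For finitely many reals $x_l$ and points $z^l\in\mathbb S$ we therefore have

$$\Big(\sum_lx_l(\alpha\cdot z^l)^j\Big)^2\le\Big\|\sum_lx_l(z^l)^{\otimes j}\Big\|^2=\sum_{l,l'}x_lx_{l'}(z^l\cdot z^{l'})^j\le\frac1{k_j}\Big\|\sum_lx_lf_{z^l}\Big\|_{L^2(U)}^2 .$$

So $f_z\mapsto(\alpha\cdot z)^j$ extends to a linear functional on $L^2(U)$ of norm at most $k_j^{-1/2}\le2j$. The Riesz representation theorem supplies the required function $c$.

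Every homogeneous polynomial of degree $j$ is a linear combination of $j$th powers of linear forms. Hence all odd polynomials have finite norm. Given a continuous function on $Z$, extend it to an odd continuous function on $Z\cup(-Z)$. Approximate the extension uniformly by a polynomial, and take the odd part of that polynomial. ■

## References

Amit, D. J., & Fusi, S. (1994). Learning in neural networks with material synapses. *Neural Computation*, *6*, 957–982.

Anthony, M. (2007). On the generalization error of fixed combinations of classifiers. *Journal of Computer and System Sciences*, *73*, 725–734.

Auer, P., Burgsteiner, H., & Maass, W. (2008). A learning rule for very simple universal approximators consisting of a single layer of perceptrons. *Neural Networks*, *21*, 786–795.

Brutzkus, A., Globerson, A., Malach, E., & Shalev-Shwartz, S. (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. In *Proc. ICLR*.

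Chizat, L. (2022). Mean-field Langevin dynamics: Exponential convergence and annealing. *Transactions on Machine Learning Research*.

Cho, Y., & Saul, L. K. (2009). Kernel methods for deep learning. In *Advances in neural information processing systems*, *Vol. 22*.

Dohare, S., et al. (2024). Loss of plasticity in deep continual learning. *Nature*, *632*, 768–774.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. In *Advances in neural information processing systems*, *Vol. 28*.

Eamaz, A. (2026). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

Frei, S., Cao, Y., & Gu, Q. (2021). Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. In *Proc. ICML*. arXiv:2101.01152.

Gilyén, A., Su, Y., Low, G. H., & Wiebe, N. (2019). Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In *Proc. STOC*. Full version: arXiv:1806.01838.

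Goel, S., & Klivans, A. (2019). Learning neural networks with two nonlinear layers in polynomial time. In *Proc. COLT*. arXiv:1709.06010.

Hecke, E. (1922). Über analytische Funktionen und die Verteilung von Zahlen mod. eins. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, *1*, 54–76.

Jacot, A., Gabriel, F., & Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in neural information processing systems*, *Vol. 31*.

Ji, Z., & Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *Proc. ICLR*.

Motzkin, T. S., & Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, *6*, 393–404.

Nilsson, N. J. (1965). *Learning machines*. New York: McGraw-Hill.

Nitanda, A., Wu, D., & Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. In *Proc. AISTATS*.

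Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proc. symposium on the mathematical theory of automata*, *Vol. 12* (pp. 615–622).

Sagawa, T., & Ueda, M. (2010). Generalized Jarzynski equality under nonequilibrium feedback control. *Physical Review Letters*, *104*, 090602.

Senn, W., & Fusi, S. (2005). Convergence of stochastic learning in perceptrons with binary synapses. *Physical Review E*, *71*, 061907.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, *40*, 1623–1646.

Shamir, O., & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*.

Tsipory, M., Gaash, O., Harel, I., Srebro, N., & Soudry, D. (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
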